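\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{as}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{pr}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}_0}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\NI}{\mathcal{NI}}
\newcommand{\tu}{\tilde u}

\begin{document}

\title{\bf A short proof of duality for job switching and retirement under a borrowing constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the duality theorem of Jeon and Koo for a worker who consumes, invests, switches between two jobs and retires, and whose wealth must stay non-negative. The dual problem is a zero-sum game between a singular controller and a stopper. One tangency argument gives both free boundaries and the gradient constraint. We then write down the portfolio and compute the wealth and utility it produces. Weak duality does the rest: it gives the controller's half of the Nash equilibrium, the optimality of the strategy and the convexity of the dual value. The utility function is general, and no assumption is added.
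\end{abstract}

\noindent{\em Keywords}: portfolio selection, job switching, retirement, borrowing constraint, controller--stopper game, weak duality

\section{Introduction}

This paper revisits the life-cycle problem solved by \citet{JK}. A worker chooses consumption and a portfolio, moves freely between a well-paid job and a more pleasant one, and may retire once and for all. Future wages cannot be pledged. The worker thus has a reversible and an irreversible way of trading income for leisure, and the value of each depends on how close wealth is to zero.

The problem combines a state constraint with optimal stopping. \citet{HP} and \citet{EJ} handle the constraint by a non-increasing multiplier, and \citet{KW} develop duality with discretionary stopping. \citet{FP} and \citet{DL10} treat both features under power utility, for which \citet{DL11} prove verification theorems. \citet{LSS} study job switching under the constraint, without retirement. For general utility, \citet{JK} identify the dual problem as a game of the type studied by \citet{HSZ}; see also \citet{BD}. Their main result, Theorem 4.2, says that the worker's value function and the value of the game are conjugate, and it identifies an optimal strategy. Its statement rests on their Proposition 4.1 (the free boundaries) and Theorem 4.1 (the Nash equilibrium). We prove all three, under the same numbers.

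Their proof solves the game first and then returns to the worker. It uses a sign analysis of the second derivative of the candidate value, and It\^o's formula along arbitrary discontinuous controls. It then needs two budget identities, a change of measure, a perturbation of the equilibrium, and a replication theorem that turns a static budget constraint into a portfolio. The game approach is developed further by \citet{JKK} and, on a finite horizon, by \citet{JKY} and \citet{HJO}. The last paper also starts from the replication theorem and solves the game before recovering the strategy. In a model without retirement, \citet{FS} prove replication by Snell envelopes and martingale representation. Our step-by-step comparison is with \citet{JK}; we have not examined the proofs in \citet{JKK} or \citet{JKY}.

None of the steps just listed is used here. Two observations replace them.

First, the two free-boundary equations say that one explicit function, a positive multiple of the candidate's derivative, has maximum zero. This maximum is strictly monotone in the retirement boundary. Existence, uniqueness and the gradient constraint therefore come from one argument, and convexity need not be known in advance.

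Second, it pays to construct the worker's strategy before solving the game. Let $Q$ be the candidate value, $\cJ$ the payoff of the game, and $x=-Q'(y)$. An explicit admissible strategy with retirement time $\tau^*$ has utility $Q(y)+yx$. Weak duality applied to this one strategy reads
\[
Q(y)+yx\le \cJ(y;D,\tau^*)+yx\qquad\text{for every control }D,
\]
which is the controller's half of the equilibrium. The stopper's half is a supermartingale inequality for one continuous process, and it also bounds the utility of every other strategy.

The game, the formula for $Q$, the two boundary equations and the barrier strategies are due to \citet{JK}, as is the idea of solving the second boundary equation first. Writing wealth and utility as functions of marginal utility that solve linear equations goes back to \citet{KLSS}. Certifying optimality by equality in weak duality is standard in convex programming. Our contribution is to arrange these ingredients so that the longer steps disappear. Apart from textbook stochastic calculus, we quote only the Green function of geometric Brownian motion.

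Section \ref{sec:model} sets out the model. Section \ref{sec:dual} introduces the game and proves weak duality. Section \ref{sec:opt} constructs the solution and proves the theorems, and Section \ref{sec:end} concludes.

\section{Model}\label{sec:model}

There are two jobs. Job $i$ pays wages at rate $\epsilon_i$ and has satisfaction coefficient $\kappa_i$, where
\[
0<\epsilon_2<\epsilon_1,\qquad 0<\kappa_1<\kappa_2<1 .
\]
Given a job process $\zeta_t\in\{1,2\}$ and a retirement time $\tau$, put $(k_t,w_t)=(\kappa_{\zeta_t},\epsilon_{\zeta_t})$ for $t<\tau$ and $(k_t,w_t)=(1,0)$ for $t\ge\tau$. With discount rate $\delta>0$, consumption $c$ yields
\[
U=\E\int_0^\infty e^{-\delta t}u(k_tc_t)\,dt .
\]

\noindent{\bf Financial Market:} The interest rate is $r>0$. One stock has drift $\mu>r$ and volatility $\sigma>0$. It is driven by a Brownian motion $W$, whose augmented filtration is used throughout. Set
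\[
\theta=\frac{\mu-r}{\sigma},\qquad H_t=\exp\Big(-\big(r+\tfrac12\theta^2\big)t-\theta W_t\Big).
\]

\noindent{\bf Wealth and Budget Constraint:} If the amount $\pi_t$ is held in the stock, wealth satisfies
\begin{equation}\label{eq:X}
dX_t=\big[rX_t+(\mu-r)\pi_t-c_t+w_t\big]dt+\sigma\pi_t\,dW_t,\qquad X_0=x .
\end{equation}
Let $\cS$ be the set of stopping times. For $x\ge0$, the set $\cA(x)$ consists of all $(c,\pi,\zeta,\tau)$ such that $\tau\in\cS$, the processes $c\ge0$, $\pi$, $\zeta$ are progressively measurable, and almost surely $\int_0^t(c_s+\pi_s^2)\,ds<\infty$ and $X_t\ge0$ for all $t$. We allow $\tau=\infty$. The optimal time will be finite, so the results also hold if $\cS$ contains only finite times.

\begin{as}\label{as:1}
On $(0,\infty)$, $u$ is real-valued, $C^1$, strictly increasing and strictly concave, with $u'(\infty)=0$. Also $u(0)=u(0+)\in[-\infty,\infty)$.
\end{as}

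Let $I$ be the inverse of $u'$, extended by zero on $[u'(0+),\infty)$. It is continuous, strictly decreasing where positive, and satisfies $I(0+)=\infty$ and $I(\infty)=0$. Let $n_1>n_2$ be the roots of
\begin{equation}\label{eq:quad}
\tfrac12\theta^2n^2+\big(\delta-r-\tfrac12\theta^2\big)n-\delta=0 .
\end{equation}
The left side is negative at $0$ and at $1$, so $n_2<0$ and $n_1>1$.

\begin{as}\label{as:2}
$\int_0^y\eta^{-n_2}I(\eta)\,d\eta<\infty$ for $y>0$.
\end{as}

These are the assumptions of \citet{JK}, except that $u(0)=-\infty$ is permitted.

\begin{pr}\label{pr:main}
For $x>0$, find $V(x)=\sup_{\cA(x)}U$ and a strategy that attains it.
\end{pr}

We proceed in three steps.
\begin{itemize}
\item[(Step 1)] Bound the utility of any admissible strategy by the payoff of a game.
\item[(Step 2)] Construct the candidate value of the game by a tangency argument.
\item[(Step 3)] Exhibit a strategy that attains the bound. This solves the game and Problem \ref{pr:main}.
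\end{itemize}

\section{A Dual Optimization Problem}\label{sec:dual}

\subsection{Dual Utilities and the Value after Retirement}

The conjugate $\tu(z)=\sup_{c\ge0}(u(c)-zc)=u(I(z))-zI(z)$ is convex on $(0,\infty)$, with $\tu'=-I$. For the working period define
\[
\varphi_i(z)=\sup_{c\ge0}\big(u(\kappa_ic)-z(c-\epsilon_i)\big)=\tu(z/\kappa_i)+\epsilon_iz,\qquad
\varphi=\max(\varphi_1,\varphi_2),\qquad h=\varphi-\tu .
\]
The function $\varphi$ is convex, and it is bounded below by $u(\kappa_1\epsilon_1)$.

\begin{lem}\label{lem:sign}
The functions $\varphi_1-\varphi_2$ and $h$ have unique zeros in $(0,\infty)$, denoted $z_S$ and $\hat z$. Each is negative to the left of its zero and positive to the right. Moreover $h(z)/z\to-\infty$ as $z\downarrow0$.
\end{lem}

\begin{proof}
For $0<\kappa<\kappa'$ and $\epsilon>0$,
\[
\frac{\tu(z/\kappa)-\tu(z/\kappa')+\epsilon z}{z}=\epsilon-\int_{1/\kappa'}^{1/\kappa}I(zs)\,ds .
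\]
The right side rises continuously from $-\infty$ to $\epsilon$, strictly so while it is below $\epsilon$. Apply this to $\varphi_1-\varphi_2$ and to the two functions $\varphi_i-\tu$, whose maximum is $h$.
\end{proof}

Put $\hat\zeta(z)=1$ for $z>z_S$ and $\hat\zeta(z)=2$ for $z\le z_S$. With $i=\hat\zeta(z)$, put $\hat\kappa(z)=\kappa_i$, $\hat\epsilon(z)=\epsilon_i$ and $\hat c(z)=I(z/\kappa_i)/\kappa_i$. Taking the left derivative at $z_S$, we have
\begin{equation}\label{eq:env}
\varphi'=\hat\epsilon-\hat c,\qquad \varphi-z\varphi'=u(\hat\kappa\hat c).
\end{equation}
In particular $\varphi'$ is non-decreasing from $-\infty$ to $\epsilon_1$.

For $y>0$ let $Y_t=ye^{\delta t}H_t$. The discounted generator of $Y$ is
\[
\cL=\tfrac12\theta^2z^2\frac{d^2}{dz^2}+(\delta-r)z\frac{d}{dz}-\delta .
\]
It is the polynomial in \eqref{eq:quad} evaluated at $z\,d/dz$, so it commutes with $z\,d/dz$ and annihilates $z^{n_1}$ and $z^{n_2}$. Put $C=2/(\theta^2(n_1-n_2))$ and, for Borel $g$,
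\[
\Xi_g(z)=C\Big[z^{n_2}\int_0^z\eta^{-n_2-1}g(\eta)\,d\eta+z^{n_1}\int_z^\infty\eta^{-n_1-1}g(\eta)\,d\eta\Big].
\]
We use the Green function formula \citep[Proposition 4.1]{KMZ}: if $\Xi_{|g|}$ is finite everywhere, then
\begin{equation}\label{eq:green}
\E\int_0^\infty e^{-\delta t}g(Y_t)\,dt=\Xi_g(y),
\end{equation}
and the left side converges absolutely. The dual value after retirement is $J_R=\Xi_{\tu}$. Appendix \ref{app} proves the following calculus facts, in which $zg'$ denotes the function $z\mapsto zg'(z)$.

\begin{lem}\label{lem:green}
For $g\in\{\tu,\varphi\}$, the functions $\Xi_{|g|}$ and $\Xi_{|zg'|}$ are finite, $\Xi_g\in C^2$, and
\[
\cL\Xi_g=-g,\qquad z\,\Xi_g'=\Xi_{zg'} .
\]
Moreover $J_R'<0$, $J_R'(0+)=-\infty$ and $J_R-zJ_R'=\Xi_{u\circ I}$.
\end{lem}

\subsection{The Zero-sum Game and Weak Duality}

Let $\NI$ be the set of adapted, right-continuous, non-increasing processes $D$ with values in $[0,1]$, with the convention $D_{0-}=1$. Since $D$ may vanish, set $\tu(0)=\varphi(0)=\delta J_R(0)=\sup u$. The payoff of the game is
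\[
\cJ(y;D,\tau)=\E\Big[\int_0^\tau e^{-\delta t}\varphi(Y_tD_t)\,dt+\mathbf 1_{\{\tau<\infty\}}e^{-\delta\tau}J_R(Y_\tau D_{\tau-})\Big].
\]
Put $(g_t,\bar D_t)=(\varphi,D_t)$ for $t<\tau$ and $(g_t,\bar D_t)=(\tu,D_{\tau-})$ for $t\ge\tau$. By \eqref{eq:green} and the strong Markov property,
\begin{equation}\label{eq:payoff}
\cJ(y;D,\tau)=\E\int_0^\infty e^{-\delta t}g_t(Y_t\bar D_t)\,dt\in(-\infty,\infty].
\end{equation}
The negative parts are integrable because $\varphi$ is bounded below and $\tu(Y_t\bar D_t)\ge u(1)-Y_t$.

\begin{pr}[Game]\label{pr:game}
For $y>0$, find a Nash equilibrium, that is, $(D^*,\tau^*)\in\NI\times\cS$ with
\[
\cJ(y;D^*,\tau)\le\cJ(y;D^*,\tau^*)\le\cJ(y;D,\tau^*)\qquad\text{for all }D\in\NI,\ \tau\in\cS .
\]
The middle term then equals both $\sup_\tau\inf_D\cJ$ and $\inf_D\sup_\tau\cJ$, and is denoted $J(y)$.
\end{pr}

The next inequality is the easy direction of the method of \citet{HP} and \citet{EJ}.

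\begin{pro}[Weak duality]\label{pro:weak}
Let $x\ge0$ and $(c,\pi,\zeta,\tau)\in\cA(x)$. Then $U$ is well defined in $[-\infty,\infty)$, and
\[
U\le\cJ(y;D,\tau)+yx\qquad\text{for all }y>0,\ D\in\NI .
\]
\end{pro}

\begin{proof}
By \eqref{eq:X}, $d(HX)=H(w-c)\,dt+H(\sigma\pi-\theta X)\,dW$. The process $HX$ is continuous and non-negative, and $\bar D$ is non-increasing. The product rule therefore gives
\[
0\le\bar D_tH_tX_t\le x+\int_0^t\bar D_sH_s(w_s-c_s)\,ds+M_t ,
\]
where $M$ is a local martingale with $M_0=0$. Localization and monotone convergence yield
\begin{equation}\label{eq:budget}
\E\int_0^\infty\bar D_tH_tc_t\,dt\le x+\E\int_0^\infty\bar D_tH_tw_t\,dt\le x+\epsilon_1/r .
\end{equation}
By the definitions of $\varphi$ and $\tu$,
\[
e^{-\delta t}u(k_tc_t)\le e^{-\delta t}g_t(Y_t\bar D_t)+y\bar D_tH_t(c_t-w_t).
\]
For $D\equiv1$ the right side is integrable by Lemma \ref{lem:green} and \eqref{eq:budget}, so $U$ is well defined. For general $D$, integrate and use \eqref{eq:payoff} and \eqref{eq:budget}.
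\end{proof}

\section{Optimal Strategies}\label{sec:opt}

\subsection{Solution to the Free Boundary Problem}

For a trial retirement boundary $a\in(0,\hat z]$, define on $(0,\infty)$
\begin{equation}\label{eq:Qa}
Q_a(z)=\Xi_\varphi(z)-Cz^{n_1}\int_a^\infty\eta^{-n_1-1}h(\eta)\,d\eta-Cz^{n_2}\int_0^a\eta^{-n_2-1}h(\eta)\,d\eta .
\end{equation}
This is a $C^2$ solution of $\cL Q_a+\varphi=0$. We compute its derivative in two ways.

First, let $K(s)=C(s^{n_1}-s^{n_2})$, so that $K(1)=0$ and $K'>0$. Substituting $\Xi_\varphi=J_R+\Xi_h$ in \eqref{eq:Qa} gives
\begin{equation}\label{eq:K}
Q_a(z)=J_R(z)-\int_a^zK\Big(\frac z\eta\Big)\frac{h(\eta)}{\eta}\,d\eta,\qquad
Q_a'(z)=J_R'(z)-\int_a^zK'\Big(\frac z\eta\Big)\frac{h(\eta)}{\eta^2}\,d\eta .
\end{equation}
Thus $Q_a$ and $J_R$ have the same value and slope at $a$.

Second, put
\begin{align*}
\phi_1(a,z)&=\int_z^\infty\eta^{-n_1}\varphi'(\eta)\,d\eta-n_1\int_a^\infty\eta^{-n_1-1}h(\eta)\,d\eta,\\
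\phi_2(a,z)&=\int_0^z\eta^{-n_2}\varphi'(\eta)\,d\eta-n_2\int_0^a\eta^{-n_2-1}h(\eta)\,d\eta,
\end{align*}
and $F_a(z)=z^{1-n_1}Q_a'(z)$. Using $z\Xi_\varphi'=\Xi_{z\varphi'}$ in \eqref{eq:Qa}, we get
\begin{equation}\label{eq:F}
F_a(z)=C\big[\phi_1(a,z)+z^{n_2-n_1}\phi_2(a,z)\big],\qquad
F_a'(z)=-\frac{2}{\theta^2}\,z^{n_2-n_1-1}\phi_2(a,z).
\end{equation}
The second identity follows from the first because the two terms containing $\varphi'(z)$ cancel.

\begin{pro}\label{pro:fb}
The system $\phi_1=\phi_2=0$ has exactly one solution $(z_R,z_B)$ in $(0,\hat z]\times(0,\infty)$. It satisfies $z_R<\hat z$, $z_R<z_B$ and
\begin{equation}\label{eq:tan}
Q_{z_R}'(z_B)=Q_{z_R}''(z_B)=0,\qquad Q_{z_R}'(z)<0\quad\text{for }z\ne z_B .
\end{equation}
\end{pro}

\begin{proof}
Let $\bar z=\inf\{z:\varphi'(z)>0\}$. The first integral in $\phi_2$ is non-positive for $z\le\bar z$, and then increases strictly to $\infty$. The term subtracted from it is positive and continuous in $a$. So $\phi_2(a,\cdot)$ has a unique zero $b(a)>\bar z$, which is continuous in $a$, and changes sign there from negative to positive. By \eqref{eq:F}, $b(a)$ is the unique maximizer of $F_a$, and
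\[
m(a):=\max_{z>0}F_a(z)=C\phi_1(a,b(a))
\]
is continuous. The system is equivalent to $m(a)=0$, $z=b(a)$. We note three facts.
\begin{itemize}
\item[(i)] By \eqref{eq:K} and $h<0$ on $(0,\hat z)$, $Q_a'(z)$ is strictly decreasing in $a$ for each $z$. Hence so is $m$.
\item[(ii)] By \eqref{eq:K} and the sign of $h$, $Q_{\hat z}'\le J_R'<0$ on both sides of $\hat z$. Hence $m(\hat z)<0$.
\item[(iii)] Since $\varphi'>0$ beyond $b(a)$, we have $m(a)\ge-Cn_1\int_a^\infty\eta^{-n_1-1}h(\eta)\,d\eta$. This tends to $\infty$ as $a\downarrow0$, because $h(\eta)\le-\eta$ near $0$ and $n_1>1$.
\end{itemize}
So $m$ has a unique zero $z_R$, and $z_R<\hat z$. Put $z_B=b(z_R)$. The function $F_{z_R}$ has maximum $0$, attained only at $z_B$, which gives \eqref{eq:tan}. Finally, \eqref{eq:K} shows that $Q_{z_R}'\le J_R'<0$ on $(0,z_R]$, so $z_B>z_R$.
\end{proof}

The candidate value of \citet{JK} is
\begin{equation}\label{eq:Q}
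Q(z)=\begin{cases}J_R(z),&0<z\le z_R,\\ Q_{z_R}(z),&z_R\le z\le z_B,\\ Q_{z_R}(z_B),&z\ge z_B .\end{cases}
\end{equation}

\begin{pro}\label{pro:Q}
The function $Q$ is $C^1$ with locally Lipschitz derivative, and is $C^2$ off $z_R$. Moreover:
\begin{itemize}
\item[(a)] $Q'(0+)=-\infty$, $Q'<0$ on $(0,z_B)$, and $Q'=0$ on $[z_B,\infty)$;
\item[(b)] $\cL Q+\varphi$ equals $h<0$ on $(0,z_R)$ and vanishes on $(z_R,z_B]$;
\item[(c)] $Q\ge J_R$.
\end{itemize}
\end{pro}

\begin{proof}
Everything except (c) is immediate from Lemma \ref{lem:green}, \eqref{eq:K} and Proposition \ref{pro:fb}. Let $G=Q-J_R$. By \eqref{eq:K}, $G\ge0$ on $(0,\hat z\wedge z_B]$. On $[z_B,\infty)$ we have $G'=-J_R'>0$. So if $G$ took a negative value, it would have a negative minimum at a point $z$ with $\hat z<z<z_B$. There $G'=0$ and $G''\ge0$, whence $\cL G(z)>0$. But $\cL G(z)=-h(z)<0$.
\end{proof}

\subsection{Verification I: The Strategy and the Game}

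Fix $y>0$ and define
\begin{equation}\label{eq:barrier}
D_t^*=\min\Big\{1,\inf_{0\le s\le t}\frac{z_B}{Y_s}\Big\},\qquad Z_t=Y_tD_t^*,\qquad\tau^*=\inf\{t\ge0:Z_t<z_R\}.
\end{equation}
The process $Z$ is continuous, starts at $y\wedge z_B$ and stays in $(0,z_B]$. The process $D^*$ decreases only when $Z=z_B$. We have $Z_{n+1}\le z_BY_{n+1}/Y_n$ for $n\in\mathbb N$, and the ratios $Y_{n+1}/Y_n$ are i.i.d.\ lognormal. Hence $\tau^*<\infty$ a.s. If $y<z_R$, then $\tau^*=0$. Otherwise $Z\in[z_R,z_B]$ on $[0,\tau^*]$ and $Z_{\tau^*}=z_R$.

For $t\ge\tau^*$ put $Y_t^R=Z_{\tau^*}Y_t/Y_{\tau^*}$. Define $\zeta_t^*=\hat\zeta(Z_t)$ and
\begin{equation}\label{eq:strategy}
(c_t^*,\ \pi_t^*,\ X_t^*)=
\begin{cases}
\big(\hat c(Z_t),\ \frac\theta\sigma Z_tQ_{z_R}''(Z_t),\ -Q_{z_R}'(Z_t)\big),&t<\tau^*,\\[2mm]
\big(I(Y_t^R),\ \frac\theta\sigma Y_t^RJ_R''(Y_t^R),\ -J_R'(Y_t^R)\big),&t\ge\tau^* .
\end{cases}
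\end{equation}

It\^o's formula holds for $C^1$ functions $\psi$ with locally Lipschitz derivative \citep[Section 3.7]{KS}. Here it reads
\begin{equation}\label{eq:ito}
d\psi(Z_t)=(\cL+\delta)\psi(Z_t)\,dt-\theta Z_t\psi'(Z_t)\,dW_t+\psi'(z_B)Y_t\,dD_t^*,\qquad t>0 .
\end{equation}
The same formula, without the last term, holds for $Y^R$ after $\tau^*$. Both processes spend zero time at any given point, so the values of $\psi''$ at $z_R$ and $z_S$ play no role.

\begin{lem}\label{lem:attain}
Let $x=-Q'(y)\ge0$. Then $(c^*,\pi^*,\zeta^*,\tau^*)$ belongs to $\cA(x)$, its wealth is $X^*$, and its utility is $Q(y)+yx$.
\end{lem}

\begin{proof}
Let $(f,g)$ stand for $(Q_{z_R},\varphi)$ before retirement and for $(J_R,\tu)$ after it. In both cases $\cL f+g=0$ and $g$ is locally Lipschitz, so $f''$ is locally Lipschitz. Differentiating the equation off $z_S$ gives
\begin{equation}\label{eq:diff}
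(\cL+\delta)(-f')=-rf'+\theta^2zf''+g',\qquad\cL(f-zf')=-(g-zg').
\end{equation}

\emph{Wealth.} Apply \eqref{eq:ito} to $\psi=-f'$. The $dD^*$ term vanishes because $Q_{z_R}''(z_B)=0$. Along the path we have $\theta zf''=\sigma\pi^*$ and $\theta^2zf''=(\mu-r)\pi^*$. Also $g'$ is wage minus consumption, by \eqref{eq:env} and $\tu'=-I$. So by \eqref{eq:diff}, $X^*$ satisfies \eqref{eq:X} before and after $\tau^*$. It starts at $x$, and it is continuous at $\tau^*$ because $Q_{z_R}'(z_R)=J_R'(z_R)$. It is non-negative by \eqref{eq:tan} and $J_R'<0$. The paths of $c^*$ and $\pi^*$ are locally bounded. Hence the strategy is admissible.

\emph{Utility.} Let $P=Q-zQ'$, so that $P(Z_0)=P(y)=Q(y)+yx$. On $(0,z_R]$ we have $P=\Xi_{u\circ I}$. By \eqref{eq:green} and the strong Markov property,
\[
\E\int_{\tau^*}^\infty e^{-\delta t}u(c_t^*)\,dt=\E\big[e^{-\delta\tau^*}P(Z_{\tau^*})\big].
\]
This settles the case $y<z_R$. Otherwise apply \eqref{eq:ito} up to $\tau^*$ to $\psi=Q_{z_R}-zQ_{z_R}'$, which equals $P$ on $[z_R,z_B]$. Here $\psi'(z_B)=0$, and $\cL\psi=-u(\hat\kappa\hat c)$ by \eqref{eq:diff} and \eqref{eq:env}. Since $\psi$, $\psi'$ and $\cL\psi$ are bounded on $[z_R,z_B]$, discounting and taking expectations gives
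\[
\E\int_0^{\tau^*}e^{-\delta t}u(\hat\kappa(Z_t)c_t^*)\,dt=P(Z_0)-\E\big[e^{-\delta\tau^*}P(Z_{\tau^*})\big].
\]
Add the two identities.
\end{proof}

\begin{thm}\label{thm:nash}
For every $y>0$, $D\in\NI$ and $\tau\in\cS$,
\[
\cJ(y;D^*,\tau)\le Q(y)\le\cJ(y;D,\tau^*).
\]
Hence $(D^*,\tau^*)$ is a Nash equilibrium for Problem \ref{pr:game}, and $J=Q$.
\end{thm}

\begin{proof}
The right inequality is Proposition \ref{pro:weak} applied to the strategy of Lemma \ref{lem:attain}.

For the left one, let
\[
N_t=\int_0^te^{-\delta s}\varphi(Z_s)\,ds+e^{-\delta t}Q(Z_t).
\]
By \eqref{eq:ito} and Proposition \ref{pro:Q}(a),(b), $N$ is a local supermartingale. It is bounded below, because $\varphi$ and $Q$ are. So it is a supermartingale, and $\E N_{t\wedge\tau}\le Q(Z_0)=Q(y)$.

The control $D^*$ can jump only at time $0$, and then it moves the state within $[z_B,\infty)$, where $Q$ is constant. Thus $Q(Z_\tau)=Q(Y_\tau D_{\tau-}^*)\ge J_R(Y_\tau D_{\tau-}^*)$ on $\{\tau<\infty\}$. On $\{\tau=\infty\}$ we have $\liminf_{t\to\infty}e^{-\delta t}Q(Z_t)\ge0$. By Fatou's lemma,
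\[
\cJ(y;D^*,\tau)\le\E\liminf_{t\to\infty}N_{t\wedge\tau}\le Q(y).\qedhere
\]
\end{proof}

\begin{rem}
The same stopping time $\tau^*$ is played against every $D$, as Problem \ref{pr:game} requires. So $YD$ may enter $(0,z_R)$ before $\tau^*$, and there $\cL Q+\varphi$ has the wrong sign for a direct It\^o argument. The argument of \citet{JK} for this half uses the bound $YD\ge z_R$ before stopping. Weak duality needs no such bound.
\end{rem}

\subsection{Verification II: The Duality Theorem}

\begin{thm}\label{thm:main}
Let $x>0$.
\begin{itemize}
\item[(a)] The equation $x=-J'(y^*)$ has a unique solution $y^*\in(0,z_B)$.
\item[(b)] The strategy $(c^*,\pi^*,\zeta^*,\tau^*)$ given by \eqref{eq:barrier} and \eqref{eq:strategy} with $y=y^*$ belongs to $\cA(x)$. Its wealth at retirement is $-J_R'(Z_{\tau^*})$.
\item[(c)] This strategy is optimal, and
\[
V(x)=\min_{y>0}\big(J(y)+yx\big),\qquad J(y)=\sup_{x'>0}\big(V(x')-yx'\big)\quad\text{for all }y>0 .
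\]
\end{itemize}
\end{thm}

\begin{proof}
Since $J=Q$, a solution $y^*\in(0,z_B)$ exists by Proposition \ref{pro:Q}(a). Lemma \ref{lem:attain} gives (b), and shows that the strategy has utility $J(y^*)+y^*x$. On the other hand, Proposition \ref{pro:weak} and the left inequality of Theorem \ref{thm:nash} give
\[
V(x)\le J(y)+yx\qquad\text{for all }x,y>0 .
\]
So the strategy is optimal and $V(x)=J(y^*)+y^*x$. This is the first formula in (c).

The same inequality gives $\sup_{x'>0}(V(x')-yx')\le J(y)$. If $y<z_B$, equality holds at $x'=-J'(y)>0$. If $y\ge z_B$, then $V(x')\ge\min J=J(y)$ for all $x'>0$, and we let $x'\downarrow0$. This proves the second formula.

It remains to show that $y^*$ is unique. By the second formula, $J$ is convex. If there were two solutions, $J'$ would equal $-x$ between them. On a subinterval avoiding $z_R$ and $z_S$, the first identity in \eqref{eq:diff} would give $g'=-rx$, with $g=\tu$ or $g=\varphi$. That is, $I(z)=rx$ or $I(z/\kappa_i)=\kappa_i(rx+\epsilon_i)$ would hold throughout the subinterval. This is impossible, since $I$ is strictly decreasing where it is positive.
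\end{proof}

\section{Conclusion}\label{sec:end}

We have reproved the free-boundary characterization, the Nash equilibrium and the duality theorem of \citet{JK}, with an explicit optimal portfolio. Once that portfolio is shown to attain the candidate value, neither a replication theorem nor a separate verification for the controller is needed. The tangency argument depends on constant coefficients and an infinite horizon. The verification mainly uses smooth fit, and it may also shorten finite-horizon proofs where the corresponding regularity is known.

\begin{thebibliography}{}

\bibitem[Bovo and De Angelis(2024)]{BD}
Bovo, A. and De Angelis, T. (2024). On the saddle point of a zero-sum stopper vs.\ singular-controller game. arXiv:2401.17719.

\bibitem[Dybvig and Liu(2010)]{DL10}
Dybvig, P. and Liu, H. (2010). Lifetime consumption and investment: retirement and constrained borrowing. {\em Journal of Economic Theory}, 145(3):885--907.

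\bibitem[Dybvig and Liu(2011)]{DL11}
Dybvig, P. and Liu, H. (2011). Verification theorems for models of optimal consumption and investment with retirement and constrained borrowing. {\em Mathematics of Operations Research}, 36(4):620--635.

\bibitem[El Karoui and Jeanblanc-Picqu\'e(1998)]{EJ}
El Karoui, N. and Jeanblanc-Picqu\'e, M. (1998). Optimization of consumption with labor income. {\em Finance and Stochastics}, 2(4):409--440.

\bibitem[Farhi and Panageas(2007)]{FP}
Farhi, E. and Panageas, S. (2007). Saving and investing for early retirement: a theoretical analysis. {\em Journal of Financial Economics}, 83(1):87--121.

\bibitem[Ferrari and Sch\"utz(2026)]{FS}
Ferrari, G. and Sch\"utz, T.~N. (2026). Optimal consumption and portfolio choice with no-borrowing constraint in the Kim--Omberg model: the complete market case. arXiv:2603.02820.

\bibitem[Ha et~al.(2026)]{HJO}
Ha, G., Jeon, J., and Ok, J. (2026). Finite-horizon portfolio choice, labor supply, and early retirement under borrowing constraints. arXiv:2606.21382.

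\bibitem[He and Pag\`es(1993)]{HP}
He, H. and Pag\`es, H. (1993). Labor income, borrowing constraints, and equilibrium asset prices. {\em Economic Theory}, 3(4):663--696.

\bibitem[Hern\'andez-Hern\'andez et~al.(2015)]{HSZ}
Hern\'andez-Hern\'andez, D., Simon, R., and Zervos, M. (2015). A zero-sum game between a singular stochastic controller and a discretionary stopper. {\em Annals of Applied Probability}, 25(1):46--80.

\bibitem[Jeon et~al.(2026)]{JKY}
Jeon, J., Kim, T., and Yang, Z. (2026). The finite-horizon retirement problem with borrowing constraint: a zero-sum stopper versus singular-controller game. {\em Mathematics of Operations Research}, doi:10.1287/moor.2025.0873.

\bibitem[Jeon and Koo(2021)]{JK}
Jeon, J. and Koo, H.~K. (2021). A problem of optimal switching and singular control with discretionary stopping in portfolio selection. arXiv:2107.11735.

\bibitem[Jeon et~al.(2024)]{JKK}
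Jeon, J., Koo, H.~K., and Kwak, M. (2024). A two-person zero-sum game approach for a retirement decision with borrowing constraints. {\em SIAM Journal on Financial Mathematics}, 15.

\bibitem[Karatzas et~al.(1986)]{KLSS}
Karatzas, I., Lehoczky, J., Sethi, S., and Shreve, S. (1986). Explicit solution of a general consumption/investment problem. {\em Mathematics of Operations Research}, 11(2):261--294.

\bibitem[Karatzas and Shreve(1991)]{KS}
Karatzas, I. and Shreve, S. (1991). {\em Brownian Motion and Stochastic Calculus}, second edition. Springer.

\bibitem[Karatzas and Wang(2000)]{KW}
Karatzas, I. and Wang, H. (2000). Utility maximization with discretionary stopping. {\em SIAM Journal on Control and Optimization}, 39(1):306--329.

\bibitem[Knudsen et~al.(1998)]{KMZ}
Knudsen, T., Meister, B., and Zervos, M. (1998). Valuation of investments in real assets with implications for the stock prices. {\em SIAM Journal on Control and Optimization}, 36:2082--2102.

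\bibitem[Lee et~al.(2019)]{LSS}
Lee, H., Shim, G., and Shin, Y. (2019). Borrowing constraints, effective flexibility in labor supply, and portfolio selection. {\em Mathematics and Financial Economics}, 13(2):173--208.

\end{thebibliography}

\appendix

\section{Properties of $\Xi_g$ and $J_R$}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:green}]
For both choices of $g$ we have $|g'|\le\epsilon_1+I/\kappa_1$. So $\Xi_{|zg'|}$ is finite, by Assumption \ref{as:2} and $n_1>1$. Write $g(\eta)=g(z)+\int_z^\eta g'(s)\,ds$. Tonelli's theorem shows that $\Xi_{|g|}$ is finite, and Fubini's theorem gives
\begin{align*}
n_2\int_0^z\eta^{-n_2-1}g(\eta)\,d\eta&=\int_0^z\eta^{-n_2}g'(\eta)\,d\eta-z^{-n_2}g(z),\\
n_1\int_z^\infty\eta^{-n_1-1}g(\eta)\,d\eta&=\int_z^\infty\eta^{-n_1}g'(\eta)\,d\eta+z^{-n_1}g(z).
\end{align*}
Since $g$ is continuous, we may differentiate $\Xi_g$ to get
\[
z\,\Xi_g'(z)=C\Big[n_2z^{n_2}\int_0^z\eta^{-n_2-1}g(\eta)\,d\eta+n_1z^{n_1}\int_z^\infty\eta^{-n_1-1}g(\eta)\,d\eta\Big]=\Xi_{zg'}(z).
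\]
Differentiating the middle expression and using \eqref{eq:quad} shows that $\Xi_g\in C^2$ and $\cL\Xi_g=\frac12\theta^2C(n_2-n_1)g=-g$.

For $g=\tu$, the identity $\tu-z\tu'=u\circ I$ gives $J_R-zJ_R'=\Xi_{u\circ I}$. The substitution $\eta=zs$ gives
\[
-J_R'(z)=C\int_0^\infty\min(s^{-n_1},s^{-n_2})\,I(zs)\,ds .
\]
This is positive, and it tends to $\infty$ as $z\downarrow0$ by monotone convergence.
\end{proof}

\end{document}
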